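\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{All $1/m$-Approximate ERMs Can Fail in Stochastic Convex Optimization\\ Tight Bounds on Accuracy and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the \emph{best} approximate Empirical Risk Minimizer generalizes in stochastic convex optimization. For sample size $m$, Burla and Livni gave an instance in which every $\eps$-ERM has constant excess risk for $\eps=\Theta(m^{-3/2})$. We raise this to $\eps=1/m$, which is optimal. For larger $\eps$ we prove the optimal lower bound $\Omega(1/(\eps m))$. Our instance has dimension $m^{3/2+\kappa}$, for any fixed $\kappa>0$, and we show that the exponent $3/2$ is necessary. In linear dimension we obtain the $m^{-3/2}$ bound with a \emph{smooth} loss, and prove it optimal among smooth losses.

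We also settle the cost of running projected Gradient Descent for a long time. With learning rate $\eta$ and horizon $T$, it is $\Theta(\eta T/m)$ for Lipschitz losses, but only $\Theta(\eta T/m^{3/2})$ for smooth losses.
\end{abstract}

\section{Introduction}
How closely can a learner fit its training data and still generalize? In Stochastic Convex Optimization (SCO), $m$ examples suffice for excess risk $O(1/\sqrt m)$ in any dimension. However, the algorithms that attain this rate stop short of minimizing the empirical risk. Regularization and early stopping both leave a training error of order $1/\sqrt m$. One might hope that this is an artifact, and that a careful choice among much more accurate solutions would do equally well.

Burla and Livni \cite{BL} showed that this hope has limits. In dimension $6m$ they constructed a problem where \emph{every} point within $\eps=\Theta(m^{-3/2})$ of the minimal empirical risk has constant excess risk. They asked what happens for $\eps$ between $m^{-3/2}$ and $m^{-1/2}$. They also asked whether the classical $O(1/(\lambda m))$ bound for $\lambda$-strongly convex ERM is tight when $\lambda\le m^{-1/2}$, and whether smooth losses behave in the same way.

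We answer all three questions. Our main result is an instance in which every $1/m$-ERM has constant excess risk. More generally, for $1/m\le\eps\lesssim1/\sqrt m$, the excess risk of the best $\eps$-ERM is $\Theta(1/(\eps m))$ in the worst case. So for any required training accuracy, plain $\ell_2$ regularization is already the best way of selecting a solution.

This construction does not live in linear dimension, and we prove that no such construction can. Failure at accuracy $1/m$ requires dimension $\Omega(m^{3/2}/\log m)$, and we use $m^{3/2+\kappa}$. We also give a tradeoff that improves polynomially on the accuracy $m^{-3/2}$ in every dimension $m^{1+\Omega(1)}$. In dimension $6m$ itself we strengthen the theorem of \cite{BL} in a different way: the loss can be smooth, and the failure occurs on every sample.

\paragraph{Consequences for Gradient Descent}
Gradient Descent (GD) is an approximate ERM, so it inherits these lower bounds. We obtain $\Omega(\eta T/m)$, which matches the upper bound of Bassily et al.\ \cite{BFGT}. For smooth losses the gap closes from the other side. We improve the $O(\eta T/m)$ bound of Hardt et al.\ \cite{HRS} to $O(1/\sqrt m+\eta T/m^{3/2})$ on a bounded domain, and give a matching lower bound.

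\subsection{Related Work}
\paragraph{Worst-case and best-case ERMs}
Shalev-Shwartz et al.\ \cite{SSSS} showed that in exponential dimension the ERM may be unique and overfit. Feldman \cite{Feldman} used codes to show that \emph{some} ERM overfits in linear dimension, and Carmon et al.\ \cite{CLY} proved the matching bound $\tilde O(d/m+1/\sqrt m)$ for the worst ERM. The closest work to ours is \cite{BL}, which to our knowledge has the strongest previous bounds for the best ERM. Besides the result above, it gives a $\lambda$-strongly convex instance where all $\Theta(1/(\lambda m^3))$-ERMs have excess risk $\Omega(1/(\lambda m^{3/2}))$. We take from \cite{BL} the idea of making the minimizer encode the sample and linking this encoding to a bad codeword. Our linear-dimensional instance is a smoothed, blockwise version of theirs.

\paragraph{Long training with Gradient Descent}
The stability analysis of \cite{BFGT} bounds the excess risk of GD by $O(\eta\sqrt T+1/(\eta T)+\eta T/m)$. The first two terms are known to be necessary \cite{AKL,Livni}. Livni \cite{Livni} asked about the third, both with and without smoothness, and \cite{BL} proved a lower bound of $\Omega(\sqrt{\eta T/m^{3/2}})$ for non-smooth losses. The $\Omega(\eta T/m)$ bound of Zhang et al.\ \cite{ZTZ} concerns unconstrained GD, whose iterates may have large norm.

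\paragraph{Techniques}
The lower bound uses the parity sketches of Kushilevitz et al.\ \cite{KOR} and the unique-neighbor property familiar from expander codes \cite{SS}. The upper bounds start from on-average stability (see \cite{BE,LY}) and use the Efron--Stein decomposition \cite{ES}. They also use conditionally independent resampling, a standard device in entropy arguments \cite{Tao}. The resulting Claim~\ref{cl:couple} is similar in spirit to a moment inequality of Lata{\l}a and Nayar \cite{LN}.

\section{Preliminaries and Setup}
Let $\W_d$ be the Euclidean unit ball of $\R^d$. An \emph{instance} consists of a finite set $\Z$, a distribution $D$ on $\Z$, and a loss $f(w,z)$ that is convex and $1$-Lipschitz in $w\in\W_d$. None of our upper bounds depends on $|\Z|$. The instance is \emph{$\lambda$-strongly convex} if every $f(\cdot,z)-\frac\lambda2\|\cdot\|^2$ is convex. It is \emph{smooth} if every $f(\cdot,z)$ is the restriction of a convex function on $\R^d$ with $1$-Lipschitz gradient. Smooth losses are co-coercive \cite{Bubeck}:
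\begin{equation}\label{eq:coco}
\ip{\nabla f(w,z)-\nabla f(w',z)}{w-w'}\ge\|\nabla f(w,z)-\nabla f(w',z)\|^2 .
\end{equation}

\paragraph{Empirical Risk Minimizers.}
For $S=(z_1,\dots,z_m)\sim D^m$, with $m\ge2$, write
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F^\star=\min_{\W_d}F,\qquad F_S(w)=\frac1m\sum_{i=1}^m f(w,z_i).
\]
The \emph{excess risk} of $w$ is $F(w)-F^\star$. A point $w\in\W_d$ is an \emph{$\eps$-ERM} if $F_S(w)\le\min_{\W_d}F_S+\eps$. One such point is the regularized ERM
\[
w^\eps_S=\arg\min_{w\in\W_d}\;F_S(w)+\eps\|w\|^2,
\]
and for it the classical stability argument \cite{BE,SSSS} gives
\begin{equation}\label{eq:BE}
\E F(w^\eps_S)-F^\star=O\Big(\eps+\frac1{\eps m}\Big).
\end{equation}

\paragraph{Gradient Descent.}
GD starts from $w_0=0$ and sets $w_{t+1}=\Pi(w_t-\eta g_t)$. Here $g_t\in\partial F_S(w_t)$ has norm at most $1$, and $\Pi$ is the projection onto $\W_d$. The output is $w_S^{\rm GD}=\frac1T\sum_{t=1}^Tw_t$. The standard analysis (see \cite{Bubeck}) gives
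\begin{equation}\label{eq:opt}
\frac1T\sum_{t=1}^TF_S(w_t)-\min_{\W_d}F_S\le
\begin{cases}
\frac2{\eta T}+\frac\eta2&\text{for every instance,}\\[2pt]
\frac1{2\eta T}&\text{for smooth instances and }\eta\le1.
\end{cases}
\end{equation}

\section{Main Results}

\subsection{Lower Bounds for Approximate Empirical Risk Minimizers}

\begin{theorem}\label{thm:main}
For every $\kappa\in(0,1)$ there is $c>0$ such that, for all sufficiently large $m$, there is a $\frac1m$-strongly convex instance of dimension $d\le m^{3/2+\kappa}$ with the following property. With probability at least $1-1/m$ over $S\sim D^m$, every $\frac1m$-ERM $w$ satisfies
\[
F(w)-F^\star\ge c .
\]
\end{theorem}

By \eqref{eq:BE}, the accuracy $1/m$ cannot be replaced by any $\eps\gg1/m$, in any dimension. Theorem~\ref{thm:main} is the case $\eps=1/m$ of the following tradeoff.

\begin{theorem}\label{thm:trade}
For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $m$ and all $m^{-3/2}\le\eps\le c\,m^{-1/2}$. There is an $\eps$-strongly convex instance of dimension
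\[
d\le m^{3/2+\kappa}\min\Big\{\eps m,\frac1{\eps m}\Big\}
\]
in which, with probability at least $1-1/m$, every $\eps$-ERM $w$ satisfies
\[
F(w)-F^\star\ge c\min\Big\{1,\frac1{\eps m}\Big\}.
\]
\end{theorem}

For $\eps\ge1/m$ this matches \eqref{eq:BE}. Applied to the exact ERM, it shows that the $O(1/(\lambda m))$ bound for $\lambda$-strongly convex losses is tight for $1/m\le\lambda\le c/\sqrt m$. For $\eps\le1/m$ it gives constant excess risk at accuracy $m^{-3/2+a}$ in dimension $m^{1+a+\kappa}$, for every $a\in[0,1/2]$.

The next theorem keeps the dimension $6m$ of \cite{BL}.

\begin{theorem}\label{thm:linear}
There is an absolute constant $c>0$ such that for all $m\ge2$ and $0<\eps\le c/\sqrt m$ there is a smooth, $\eps$-strongly convex instance of dimension $6m$ in which, for \emph{every} sample of size $m$, every $\eps$-ERM $w$ satisfies
\[
F(w)-F^\star\ge c\min\Big\{1,\frac1{\eps m^{3/2}}\Big\}.
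\]
If smoothness is not required, the bound improves to $c\min\{1,(\eps m^{3/2})^{-1/2}\}$.
\end{theorem}

\subsection{Matching Upper Bounds}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for every instance of dimension $d$ and every $\eps>0$,
\begin{equation}\label{eq:updim}
\E F(w_S^\eps)-F^\star\le\eps+\frac{C}{\sqrt\eps}\left(\frac1{m^{3/2}}+\frac{\sqrt{d\log m}}{m^{7/4}}\right)^{1/2}.
\end{equation}
If the instance is smooth then, regardless of the dimension,
\begin{equation}\label{eq:upsmooth}
\E F(w_S^\eps)-F^\star\le\eps+\frac3{\sqrt m}+\frac2{\eps m^{3/2}} .
\end{equation}
\end{theorem}

Taking $\eps=1/m$ in \eqref{eq:updim} shows that Theorem~\ref{thm:main} requires $d=\Omega(m^{3/2}/\log m)$. By \eqref{eq:upsmooth} it also requires a non-smooth loss, and the smooth bound of Theorem~\ref{thm:linear} is tight for all $\eps\le1/m$.

\subsection{Applications to Gradient Descent}

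\begin{corollary}\label{cor:gd}
For every $\kappa\in(0,1)$ there are $c,C>0$ such that the following holds for all sufficiently large $m$. If $\eta\sqrt T\le1$ and $\eta T\ge C\sqrt m$, then there is an instance of dimension at most $m^{3/2+\kappa}$ in which, with probability at least $1-1/m$,
\[
F(w_S^{\rm GD})-F^\star\ge c\min\Big\{1,\frac{\eta T}m\Big\}.
\]
\end{corollary}

Indeed, by \eqref{eq:opt} and convexity, $w_S^{\rm GD}$ is an $\eps$-ERM for $\eps=\max\{3/(\eta T),1/m\}$, and Theorem~\ref{thm:trade} applies. \qed

\medskip
Livni \cite{Livni} proved a lower bound of $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ in dimension $O(m+T^{1/3})$. This is already $\Omega(\min\{1,\eta T/m\})$ when $\eta\sqrt T>1$ or $\eta T<C\sqrt m$. Together with \cite{BFGT}, the worst-case expected excess risk of GD is therefore
\[
\Theta\Big(\min\Big\{1,\;\eta\sqrt T+\frac1{\eta T}+\frac{\eta T}m\Big\}\Big).
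\]
Smooth losses tolerate much longer training.

\begin{theorem}\label{thm:gd}
For every smooth instance, every $\eta\le1/2$ and every $T$,
\[
\E F(w_S^{\rm GD})-F^\star\le\frac1{2\eta T}+\frac8{\sqrt m}+\frac{6\eta T}{m^{3/2}} .
\]
Conversely, there are absolute constants $c,C>0$ such that if $\eta\le1/2$ and $\eta T\ge C\sqrt m$, then some smooth instance of dimension $6m$ has $F(w_S^{\rm GD})-F^\star\ge c\min\{1,\eta T/m^{3/2}\}$ for every sample.
\end{theorem}

In particular, on smooth losses GD attains the optimal rate $1/\sqrt m$ throughout the range $\sqrt m\le\eta T\le m$.

\section{Discussion}
The accuracy at which all approximate ERMs can have constant excess risk is $\Theta(1/m)$ for Lipschitz losses and $\Theta(m^{-3/2})$ for smooth losses. Uniform stability predicts the first threshold correctly and misses the second by a factor $\sqrt m$. Two questions remain.

\paragraph{Intermediate dimensions} For non-smooth losses and $m\le d\le m^{3/2}$, our bounds place the threshold between $d/m^{5/2}$ and $\sqrt d/m^{7/4}$, up to factors $m^{\kappa}$. These meet only at $d=m^{3/2}$. In linear dimension we do not improve the exponent of \cite{BL}, and the threshold lies between $m^{-3/2}$ and $m^{-5/4}\sqrt{\log m}$.

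\paragraph{Efficient losses} Our losses involve distances to polytopes with exponentially many vertices. We do not know whether Theorem~\ref{thm:main} holds for a loss that can be evaluated in polynomial time.

\section{Technical Overview}
This section is informal. The proofs in Sections~\ref{sec:lower}--\ref{sec:upper} do not rely on it.

\subsection{The barrier at $m^{-3/2}$}
In \cite{BL} the sample steers the minimizer through a linear term. The empirical average of a centered linear term has norm about $1/\sqrt m$, and this budget is shared by $m$ examples. Encoding one example wrongly therefore costs only $m^{-3/2}$.

We use a nonlinear loss instead. To each set $A$ of $m$ examples we attach a unit vector $w_A$, and we let
\[
f(w,z)=\dist\big(w,\conv\{w_A:z\in A\}\big).
\]
If the sample is $A$, then $w_A$ has zero empirical risk. If the vectors are nearly orthogonal, every other $w_B$ has empirical risk $\Omega(1/m)$. The trouble comes from mixtures. An average of many nearly orthogonal vectors is close to $0$, so $0$ has almost no loss on any example.

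To exclude mixtures we need \emph{linear} certificates. These are bounded vectors $g_{A,z}$ with $\ip{g_{A,z}}{w_B}\le0$ whenever $z\in B$, and $\sum_{z\in A}\ip{g_{A,z}}{w_B}=\Omega(1)$ for all $B\ne A$.

\subsection{Encoding the sample at all scales}
Hash the examples into $\ell$ buckets. Encode the content of each bucket by its own basis vector, scaled by $1/\sqrt\ell$. Let $g_{A,z}$ test whether the bucket of $z$ contains exactly the elements of $A$ in it, with $z$ deleted. This test never fires when $z\in B$.

If $A$ and $B$ differ in $h\ll\ell$ elements, then most differences fall in separate buckets, and the tests add up to about $h/\sqrt\ell$. So the scale $\ell\approx h$ contributes about $\sqrt h$, while we only need a constant. This surplus lets us use all dyadic scales at once, with summable weights.

The encoding just described has exponential dimension. A random projection would make each of the $m$ tests err slightly, and the errors would add up. We instead design tests whose errors are one-sided and \emph{sparse}, and this gives the dimension $m^{3/2+\kappa}$.

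\subsection{Upper bounds}
All our upper bounds concern one quantity $\gamma$. It is the correlation between the gradient at a training example and the displacement of the output when that example is resampled. The classical argument bounds $\gamma$ by the length of the displacement. We show that $\gamma=O(1/\sqrt m)$ for smooth losses, and that $\gamma=o(1)$ when $d\log m\ll m^{3/2}$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:trade}}\label{sec:lower}
Put $\nu=\kappa/7$. In this section constants may depend on $\kappa$, and $m$ is sufficiently large in terms of $\kappa$. Let $N$ be the power of two in $[m^3,2m^3)$, and let $D$ be uniform on the odd numbers
\[
\Z=\{1,3,\dots,2N-1\}.
\]
Given a family $\A$ of $m$-element subsets of $\Z$, call a sample \emph{good} if its elements are distinct and form a set in $\A$. The theorems follow from the next lemma.

\begin{lemma}\label{lem:embed}
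There is a constant $c_0\in(0,1]$ such that the following holds for every integer $k\in[1,m]$. There are a family $\A$ for which $S$ is good with probability at least $1-1/m$, a dimension $d\le m^{3/2+6\nu}/\sqrt k$, unit vectors $w_A\in\R^d$, and vectors $g_{A,z}\in\W_d$ for $A\in\A$ and $z\in\Z$. For all $A,B\in\A$, with $h=|A\triangle B|$, they satisfy:
\begin{enumerate}
\item[(E1)] $\ip{g_{A,z}}{w_B}\le0$ for every $z\in B$.
\item[(E2)] $\sum_{z\in A}\ip{g_{A,z}}{w_B}\ge c_0\sqrt k\min\{1,h/k\}$, and $\|w_A-w_B\|^2\le4\min\{1,h/k\}$.
\item[(E3)] $\ip{g_{A,z}}{w_A}\ge c_0/\sqrt k$ for $z\notin A$, and $\E_z[\mathbf 1_{z\notin A}\ip{g_{A,z}}{x}^2]\le2\|x\|^2/k$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\subsection{From Lemma \ref{lem:embed} to the theorems}
Let $K=\conv\{w_A:A\in\A\}$ and $\Z'=\bigcup_{A\in\A}A$. For $z\in\Z'$ let $K_z=\conv\{w_A:z\in A\in\A\}$, and for other $z$ let $K_z=K$. Define
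\[
f^0(w,z)=\dist(w,K_z),\qquad f(w,z)=\tfrac12f^0(w,z)+\tfrac\eps2\|w\|^2 .
\]
The loss $f$ is $\eps$-strongly convex and $1$-Lipschitz on the ball. Write $F^0,F^0_S$ for the risks of $f^0$. A sample with $z_1\notin\Z'$ is not good, so $D(\Z')\ge1-1/m$. Hence $D(\Z'\setminus A)\ge1/2$ for every $A\in\A$.

\begin{claim}\label{cl:sharp}
Let $\A$ be as in Lemma~\ref{lem:embed}. Suppose that unit vectors $w_A$ and vectors $g_{A,z}\in\W_d$ satisfy (E1), and that for some $\mu\in(0,1/2]$,
\[
\frac1m\sum_{z\in A}\ip{g_{A,z}}{w_B}\ge\mu\|w_A-w_B\|^2\qquad\text{for all }A,B\in\A .
\]
If $S$ is good, with underlying set $A$, then every $\eps$-ERM $w$ of $f$ satisfies
\[
\|w-w_A\|^2\le\frac{12\eps}\mu,\qquad F(w)-F^\star\ge\frac{F^0(w)}2-\frac1{\sqrt m}-\frac\eps2 .
\]
\end{claim}
\begin{proof}
Let $p=\sum_B\theta_Bw_B$ be the projection of $w$ onto $K$, written as a convex combination. Since $K_z\subseteq K$ and projections are non-expansive, $F_S^0(w)\ge\|w-p\|\ge\frac12\|w-p\|^2$ and $F^0_S(w)\ge F^0_S(p)$. By (E1), for all $x\in\R^d$,
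\begin{equation}\label{eq:cert}
\dist(x,K_z)\ge\ip{g_{A,z}}{x}\qquad(z\in\Z').
\end{equation}
Thus $F^0_S(p)\ge\mu\sum_B\theta_B\|w_B-w_A\|^2\ge\mu\|p-w_A\|^2$, and
\[
\|w-w_A\|^2\le2\|w-p\|^2+2\|p-w_A\|^2\le4F^0_S(w)/\mu .
\]
As $F_S^0(w_A)=0$, an $\eps$-ERM has $\frac12F^0_S(w)\le F_S(w_A)+\eps=\frac32\eps$. This proves the first inequality.

For the second it suffices to find $\bar w\in\W_d$ with $F^0(\bar w)\le2/\sqrt m$. Let $U=w_A$ if $S$ is good with underlying set $A$, and $U=0$ otherwise. Set $\bar w=\E U$. The variables $\E[U\mid z_i]-\bar w$ are projections of $U-\bar w$ onto $m$ mutually orthogonal subspaces of $L^2$, and by symmetry they have equal norms. So $\E\|\E[U\mid z_1]-\bar w\|^2\le1/m$. On good samples $U\in K_{z_1}$, which gives $\dist(\E[U\mid z_1],K_{z_1})\le\Pr(S\text{ is not good}\mid z_1)$. Therefore $F^0(\bar w)\le1/\sqrt m+1/m$.
\end{proof}

Let $c_1=c_0/7200$. We distinguish two cases.

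\paragraph{The case $\eps m\ge c_1$.}
Take $k=\lceil(C\max\{1,\eps m\})^2\rceil$ for a large constant $C$. Then $k\le m$ if $\eps\le c/\sqrt m$ with $c$ small. By (E2), Claim~\ref{cl:sharp} applies with $\mu=c_0\sqrt k/(4m)$. For $C$ large enough, every $\eps$-ERM on a good sample therefore has $\|w-w_A\|\le c_0/8$. Use \eqref{eq:cert} for $z\in\Z'\setminus A$, and then (E3) and Cauchy--Schwarz:
\[
F^0(w)\ge\frac{c_0}{2\sqrt k}-\sqrt{\frac2k}\,\|w-w_A\|\ge\frac{c_0}{4\sqrt k}.
\]
For $c$ small enough, $1/\sqrt m+\eps/2\le c_0/(16\sqrt k)$. The excess risk is then at least $c_0/(16\sqrt k)=\Omega(\min\{1,1/(\eps m)\})$. The dimension is at most $m^{3/2+6\nu}/\max\{1,\eps m\}$, which is within the claimed bound.

\paragraph{The case $\eps m<c_1$.}
Take $k=\lfloor(c_1/(\eps m))^2\rfloor\in[1,m]$. Since $|\A|\le N^m$, there are unit vectors $a_A$ in dimension $O(m\log m)$ with pairwise inner products at most $1/2$ (take normalized random sign vectors). Build the loss from $w'_A=(w_A,a_A)/\sqrt2$ and $g'_{A,z}=(g_{A,z},0)$. For $B\ne A$, (E2) gives $\sum_{z\in A}\ip{g'_{A,z}}{w'_B}\ge c_0/\sqrt{2k}$. So Claim~\ref{cl:sharp} applies with $\mu=c_0/(6m\sqrt k)$, and every $\eps$-ERM on a good sample has $\|w-w'_A\|\le1/10$.

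Testing against $(0,a_A)$ shows that $\dist(w'_A,K_z)\ge1/(2\sqrt2)$ for $z\in\Z'\setminus A$. Hence $F^0(w)\ge\frac1{4\sqrt2}-\frac1{10}\ge\frac1{20}$, and the excess risk is $\Omega(1)$. The dimension is $O(\eps m^{5/2+6\nu}+m\log m)$, which is at most $\eps m^{5/2+\kappa}$ because $\eps\ge m^{-3/2}$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}
Set
\[
\alpha=\tfrac12-\nu,\qquad\Gamma=\lceil m^\nu\rceil,\qquad\Lambda=24\log_2m,\qquad L=\lceil16\log_2N\rceil,
\]
and let $Q$ be the set of powers of two in $[2,4m]$. Call $X\subseteq\Z$ \emph{$b$-spread} if, for every $q\in Q$, each residue class modulo $q$ contains at most $\Lambda(b/q+1)$ elements of $X$. Subsets of $b$-spread sets are $b$-spread. We write $X-z$ for $X\setminus\{z\}$ and $x_-$ for $\max\{-x,0\}$.

The following claim supplies the test used inside a bucket. It is proved in Section~\ref{sec:test}.

\begin{claim}\label{cl:test}
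There are $V=O(1)$ and $\xi=O(\Gamma^{-\alpha}\log m)$ such that the following holds for every $b\in[1,m]$. There are maps $u,v$ from subsets of $\Z$ to a space of dimension $O(b^{2-\alpha}\Gamma^4\log m)$, with $\|u(X)\|=1$ and $\|v(X)\|\le V$, such that $\tau(X,Y)=\ip{v(X)}{u(Y)}$ satisfies, for all $b$-spread $X,Y$:
\begin{enumerate}
\item[(T1)] $\tau(X,X)\ge3/4$, and $\tau(X,Y)\le0$ if $X\ne Y$.
\item[(T2)] $\sum_{z\in X}\tau(X-z,Y)_-\le\xi\,|X\triangle Y|^\alpha$.
\end{enumerate}
\end{claim}

\paragraph{Buckets.}
The \emph{scales} are the numbers $\ell\in\{k,2k,4k,\dots\}$ smaller than $256m$. We claim that there are maps $\pi_{\ell,t}:\Z\to[\ell]$, one for each scale $\ell$ and each $t\in[L]$, with two properties:
\begin{enumerate}
\item[(H1)] For $q\in Q$, the intersection of a bucket $\pi_{\ell,t}^{-1}(\beta)$ with a residue class modulo $q$ has $D$-mass at most $4/(\ell q)$. In particular, taking $q=2$, each bucket has mass at most $2/\ell$.
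\item[(H2)] If $E\subseteq\Z$ and $|E|\le\ell/64$, then for at most $L|E|/4$ pairs $(z,t)\in E\times[L]$ does $z$ share its $\pi_{\ell,t}$-bucket with another element of $E$.
\end{enumerate}
Choose the maps uniformly and independently. Even residue classes contain no element of $\Z$. For an odd class, the intersection in (H1) has expected size $2N/(\ell q)\ge m/512$. There are polynomially many such intersections, so (H1) holds with probability $1-o(1)$ by Chernoff's bound.

For (H2) we use Chernoff's bound in the form
\begin{equation}\label{eq:chernoff}
\Pr(X\ge x)\le2^{-x}\qquad\text{for binomial $X$ and }x\ge6\,\E X .
\end{equation}
Reveal the values $\pi_{\ell,t}(z)$, $(z,t)\in E\times[L]$, one at a time. Each repeats an earlier value for the same $t$ with conditional probability at most $1/64$. By \eqref{eq:chernoff}, the probability of at least $L|E|/8$ repeats is at most $N^{-2|E|}$. The number of pairs counted in (H2) is at most twice the number of repeats. A union bound over $\ell$ and nonempty $E$ gives (H2) with probability $1-o(1)$. Fix maps with both properties.

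\paragraph{The family.}
A \emph{slot} is a triple $\sigma=(\ell,t,\beta)$ with $\beta\in[\ell]$. Write $A_\sigma=A\cap\pi_{\ell,t}^{-1}(\beta)$, and say that $\sigma$ is a slot \emph{of $z$} if $\pi_{\ell,t}(z)=\beta$. Put $b_\ell=\max\{1,m/\ell\}$. Let $\A$ consist of the $m$-element sets $A$ such that $A_\sigma$ is $b_\ell$-spread for every slot $\sigma=(\ell,t,\beta)$.

By (H1), the number of sample points in a given bucket and residue class is binomial with mean at most $4b_\ell/q$. By \eqref{eq:chernoff}, it exceeds $\Lambda(b_\ell/q+1)$ with probability at most $m^{-24}$. There are $O(m^2\log m)$ such conditions, and $S$ has a repeated element with probability at most $1/(2m)$. So $S$ is good with probability at least $1-1/m$.

\paragraph{The vectors.}
Let $u_\ell,v_\ell,\tau_\ell$ be given by Claim~\ref{cl:test} with $b=b_\ell$. Give the scales weights $\omega_\ell$ proportional to $\ell^{-\nu/2}$ and summing to $1$. The weights decay geometrically, so $\omega_k=\Omega(1)$. Our space has one block of coordinates per slot. In the slot $\sigma=(\ell,t,\beta)$ put
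\[
(w_A)_\sigma=\sqrt{\frac{\omega_\ell}{L\ell}}\;u_\ell(A_\sigma),\qquad
(g_{A,z})_\sigma=\frac1{V\sqrt L}\cdot
\begin{cases}
\sqrt{\omega_\ell}\;v_\ell(A_\sigma-z)&z\in A,\ \sigma\text{ a slot of }z,\\
v_k(A_\sigma)&z\notin A,\ \sigma\text{ a slot of }z,\ \ell=k,\\
0&\text{otherwise.}
\end{cases}
\]
Then $\|w_A\|=1$ and $\|g_{A,z}\|\le1$. Every scale satisfies $\ell\, b_\ell^{2-\alpha}\le256\,m\,(m/k)^{1/2+\nu}$. The dimension is therefore
\[
O\big(m\,(m/k)^{1/2+\nu}\,\Gamma^4\log^3m\big)\le m^{3/2+6\nu}/\sqrt k .
\]

\paragraph{Proof of (E1) and (E3).}
If $z\in B$ and $\sigma$ is a slot of $z$, then $B_\sigma$ contains $z$, while the argument of $v_\ell$ in $(g_{A,z})_\sigma$ does not. So (T1) gives (E1). For $z\notin A$, (T1) gives $\ip{g_{A,z}}{w_A}\ge\frac3{4V}\sqrt{\omega_k/k}$. Moreover, $\ip{g_{A,z}}x^2\le\sum_\sigma\|x_\sigma\|^2$, where the sum is over the slots of $z$ at scale $k$. By (H1), a given slot appears in this sum with probability at most $2/k$. This proves (E3).

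\paragraph{Proof of (E2).}
For each $\ell$ and $t$, the sets $A$ and $B$ differ in at most $\min\{h,\ell\}$ buckets. Hence $\|w_A-w_B\|^2\le4\sum_\ell\omega_\ell\min\{1,h/\ell\}\le4\min\{1,h/k\}$. Next,
\begin{equation}\label{eq:scales}
V\sum_{z\in A}\ip{g_{A,z}}{w_B}=\sum_\ell\frac{\omega_\ell}{\sqrt\ell}M_\ell,\qquad
M_\ell=\frac1L\sum_{\sigma\text{ at scale }\ell}\ \sum_{z\in A_\sigma}\tau_\ell(A_\sigma-z,B_\sigma).
\end{equation}
For fixed $\ell$ and $t$, the $\ell$ integers $|A_\sigma\triangle B_\sigma|$ sum to $h$. By (T2) and concavity, the negative terms of $M_\ell$ have total magnitude at most
\[
\xi\min\{h,\ \ell^{1-\alpha}h^\alpha\}.
\]
Suppose that $\ell\ge64h$. Since $|A|=|B|$, we have $|A\setminus B|=h/2$. By (H2) with $E=A\triangle B$, there are at least $Lh/4$ pairs $(z,t)$ with $z\in A\setminus B$ for which $z$ is the only element of $E$ in its bucket. In such a slot $B_\sigma=A_\sigma-z$, so the corresponding term is at least $3/4$. As $\xi=o(1)$,
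\[
M_\ell\ge\tfrac3{16}h-\xi h\ge h/8\qquad(\ell\ge64h).
\]
Let $\ell_*$ be the smallest scale that is at least $64h$. It exists because $h\le2m$. If $\ell_*=k$, then \eqref{eq:scales} is at least $\omega_kh/(8\sqrt k)$, as required.

Otherwise $h>\ell_*/128$. The scale $\ell_*$ then contributes at least $\omega_{\ell_*}\sqrt{\ell_*}/1024$, and larger scales contribute nonnegative amounts. Since $\omega_\ell\ell^{1/2-\alpha}$ is proportional to $\ell^{\nu/2}$, the smaller scales subtract at most
\[
\xi h^\alpha\sum_{\ell<\ell_*}\omega_\ell\,\ell^{1/2-\alpha}=O(\xi)\cdot\omega_{\ell_*}\sqrt{\ell_*}.
\]
For large $m$, \eqref{eq:scales} is thus at least $\omega_{\ell_*}\sqrt{\ell_*}/2048\ge\omega_k\sqrt k/2048$. \qed

\subsection{Proof of Claim \ref{cl:test}}\label{sec:test}
Let $J\ge1$ be the integer with $\Gamma^{J-1}\le b<\Gamma^J$. Then $J\le1+1/\nu=O(1)$.

\paragraph{Sketches.}
For $0\le j\le J$ there is a map $s_j$ from subsets of $\Z$ to unit vectors of dimension $r_j=O(\Gamma^{j+3}\log m)$ such that, with $h=|X\triangle Y|$,
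\begin{align}
|\ip{s_0(X)}{s_0(Y)}|&\le1/\Gamma&&\text{if }1\le h\le\Gamma,\label{eq:s0}\\
\ip{s_j(X)}{s_j(Y)}&\le1/2&&\text{if }j\ge1\text{ and }\Gamma^j\le h\le\Gamma^{j+1},\label{eq:sfar}\\
1-\ip{s_j(X)}{s_j(Y)}&\le4h/\Gamma^j&&\text{if }j\ge1.\label{eq:snear}
\end{align}
We follow \cite{KOR}. Let $p_0=1/2$, and $p_j=\Gamma^{-j}$ for $j\ge1$. Draw sets $E_1,\dots,E_{r_j}\subseteq\Z$ by including each element independently with probability $p_j$, and put $s_j(X)=r_j^{-1/2}\big((-1)^{|X\cap E_i|}\big)_{i\le r_j}$.

The inner product $\ip{s_j(X)}{s_j(Y)}$ depends only on $X\triangle Y$, and its mean is $(1-2p_j)^h$. By Hoeffding's inequality, it deviates from the mean by more than $1/\Gamma$ with probability at most $2e^{-r_j/(2\Gamma^2)}$. A union bound over the at most $(N+1)^{\Gamma^{j+1}}$ relevant differences gives \eqref{eq:s0} and \eqref{eq:sfar} with probability $1-o(1)$, since $e^{-2}+1/\Gamma\le1/2$. By Chernoff's bound, with probability $1-o(1)$ every $z$ lies in at most $2p_jr_j$ of the sets. Then at most a $2p_jh$ fraction of the sets meet $X\triangle Y$, which gives \eqref{eq:snear}.

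\paragraph{The test.}
For $1\le j\le J$ let $q_j$ be the power of two in $[2b\,\Gamma^{-(j-1)\alpha},\,4b\,\Gamma^{-(j-1)\alpha})$, and let $q_0=q_1$. Each $q_j$ lies in $Q$ and divides $q_0$. Let $e_j(X)\in\R^{q_j}$ be the standard basis vector indexed by $\sum_{z\in X}z\bmod q_j$. Define
\begin{align*}
u(Y)&=\frac1{\sqrt{2(J+1)}}\bigoplus_{j=0}^Je_j(Y)\otimes\big(1,s_j(Y)\big),\\
v(X)&=\sqrt{2(J+1)}\,\Big[e_0(X)\otimes\big(-\tfrac1\Gamma,s_0(X)\big)\ \oplus\ \bigoplus_{j=1}^J2\,e_j(X)\otimes\big(-1,s_j(X)\big)\Big].
\end{align*}
The norms are as claimed. The dimension is $\sum_jq_j(r_j+1)=O(b\,\Gamma^{(J-1)(1-\alpha)}\Gamma^4\log m)$, which is $O(b^{2-\alpha}\Gamma^4\log m)$. With $\chi_j=\mathbf 1[e_j(X)=e_j(Y)]$ we have
\begin{equation}\label{eq:tau}
\tau(X,Y)=\chi_0\Big(\ip{s_0(X)}{s_0(Y)}-\frac1\Gamma\Big)-2\sum_{j=1}^J\chi_j\big(1-\ip{s_j(X)}{s_j(Y)}\big).
\end{equation}

\paragraph{Proof of (T1).}
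Clearly $\tau(X,X)=1-1/\Gamma\ge3/4$. Let $X\ne Y$ and $h=|X\triangle Y|$. Only the first term of \eqref{eq:tau} can be positive, and by \eqref{eq:s0} this requires $\chi_0=1$ and $h>\Gamma$. In that case $\chi_j=1$ for all $j$. Spreadness with $q=2$ gives $h\le|X|+|Y|\le3\Lambda b\le\Gamma^{J+1}$. So \eqref{eq:sfar} applies for some $j\in[J]$, and that term subtracts at least $1$.

\paragraph{Proof of (T2).}
Consider \eqref{eq:tau} for the pair $(X-z,Y)$. We have $\chi_j=1$ exactly when
\begin{equation}\label{eq:cong}
z\equiv\sum_{x\in X}x-\sum_{y\in Y}y\pmod{q_j}.
\end{equation}
If $X=Y$ this never happens, because $z$ is odd and $q_j$ is even. The sum in (T2) is then zero.

Now let $h=|X\triangle Y|\ge1$, so that $|(X-z)\triangle Y|\le2h$. Put $j'=\max\{j,1\}$. By \eqref{eq:s0} and \eqref{eq:snear}, the negative part of the $j$-th term of \eqref{eq:tau} is at most
\[
8\chi_j\min\{1,2h/\Gamma^{j'}\}\le16\,\chi_j\,h^\alpha\,\Gamma^{-j'\alpha}.
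\]
Since $X$ is $b$-spread, at most $\Lambda(b/q_j+1)\le2\Lambda\Gamma^{(j'-1)\alpha}$ elements $z\in X$ satisfy \eqref{eq:cong}. Summing over $z$ and $j$ gives (T2) with $\xi=32(2+1/\nu)\Lambda\Gamma^{-\alpha}$. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{sec:linear}
Let $n=2m$, let $D$ be uniform on $[n]$, and let $k=\lceil C\eps m^{3/2}\rceil$ for a large absolute constant $C$. If $c$ is small, then $k\le n$ and $\eps\le1/6$. Partition $[n]$ into nonempty blocks $I_1,\dots,I_k$, each of size at most $2n/k$.

\paragraph{The instance.}
For each $j$ there is a map $a_j$ from $\{\pm1\}^{I_j}$ to the unit sphere of $\R^{|I_j|+1}$ with $a_j(-x)=-a_j(x)$ and $\ip{a_j(x)}{a_j(y)}\le7/8$ for $x\ne y$. Indeed, a maximal symmetric $\frac12$-separated subset of the sphere is a $\frac12$-net. By monotonicity of surface area for convex bodies, a ball of radius $\frac12$ covers at most a $2^{-|I_j|}$ fraction of the sphere. So the net has at least $2^{|I_j|}$ points.

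Write $w=(w^0,w^c)$, where $w^0\in\R^n$ and $w^c=(w^1,\dots,w^k)$ with $w^j\in\R^{|I_j|+1}$. This uses $2n+k\le6m$ coordinates, and we pad all vectors below with zeros to dimension $6m$. For $x\in\{\pm1\}^n$ define $w_x$ by
\[
w_x^0=\frac x{4\sqrt n},\qquad w_x^j=\frac{a_j(x_{I_j})}{4\sqrt k}.
\]
Then $\|w_x\|\le1/2$, and $K=\conv\{w_x\}$ contains $0$ because $w_{-x}=-w_x$. For $z\in I_j$ let $C_z=\conv(\{0\}\cup\{w_x^j:x_z=1\})$. Let $\delta_z=\frac12(\frac1n\mathbf 1-e_z)$, placed in the coordinates of $w^0$. Up to scaling, this is the linear term of \cite{BL}. For $z\in I_j$ set
\[
f^0(w,z)=\tfrac12\dist(w,K)^2+\ip{\delta_z}w+\tfrac12\dist(w^j,C_z)^2,\qquad f(w,z)=\tfrac13f^0(w,z)+\tfrac\eps2\|w\|^2 .
\]
Half the squared distance to a convex set is convex with $1$-Lipschitz gradient. It is $1$-Lipschitz on the ball if the set contains $0$. Since $\|\delta_z\|\le1/2$, $f$ defines a smooth, $\eps$-strongly convex instance.

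\paragraph{Locating the approximate ERMs.}
Fix any sample. Let $x_z=1$ if $z$ appears in it and $x_z=-1$ otherwise, and let $\delta=\frac1m\sum_i\delta_{z_i}$. If $z$ appears $m_z$ times, then $\delta(z)=\frac1{2m}(\frac12-m_z)$, so $x_z\delta(z)\le-\frac1{4m}$. If $y$ differs from $x$ in $h$ coordinates, then
\[
\ip\delta{w_y-w_x}\ge\frac h{8m\sqrt n}\ge\mu\|w_y^c-w_x^c\|^2,\qquad\mu=\frac k{2m\sqrt n}\le\frac12 .
\]
By convexity, $\ip\delta{p-w_x}\ge\mu\|p^c-w^c_x\|^2$ for all $p\in K$.

The point $\hat w=w_x-\delta$ lies in the ball, and the last term of $f^0(\hat w,z_i)$ vanishes for every $i$. So $F^0_S(\hat w)\le\ip\delta{w_x}-\frac12\|\delta\|^2$. For any $w$, with projection $p$ onto $K$,
\[
F_S^0(w)\ge\tfrac12\|w-p\|^2+\ip\delta w=\tfrac12\|w-p+\delta\|^2-\tfrac12\|\delta\|^2+\ip\delta p .
\]
Since $\delta^c=0$, it follows that
\[
F_S^0(w)-F_S^0(\hat w)\ge\tfrac12\|w^c-p^c\|^2+\mu\|p^c-w_x^c\|^2\ge\tfrac\mu2\|w^c-w_x^c\|^2 .
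\]
For an $\eps$-ERM of $f$, the left side is at most $\frac92\eps$. Hence $\|w^c-w^c_x\|^2\le9\eps/\mu\le200^{-2}$ for $C$ large.

\paragraph{The population risk.}
At least half of the $z\in[n]$ have $x_z=-1$. For such $z\in I_j$, testing against $a_j(x_{I_j})$ gives $\dist(w_x^j,C_z)\ge1/(32\sqrt k)$. Each block has probability at most $2/k$. Writing $j(z)$ for the block of $z$, we get
\[
\E_z\dist(w^{j(z)},C_z)\ge\frac1{64\sqrt k}-\sqrt{\frac2k}\,\|w^c-w_x^c\|\ge\frac1{128\sqrt k}.
\]
Now $\E_z\delta_z=0$ and $F(0)=0$, so Jensen's inequality gives $F(w)-F^\star=\Omega(1/k)$.

For the non-smooth statement, replace the last term of $f^0$ by $\dist(w^j,C_z)$. The same argument then gives $\Omega(1/\sqrt k)$. \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:gd}}\label{sec:upper}
Let $S^{(i)}$ denote $S$ with $z_i$ replaced by an independent copy. Consider a rule $w(S)\in\W_d$ that does not depend on the order of the sample. Let $g_i(S)\in\partial f(w(S),z_i)$ have norm at most $1$ and depend only on $z_i$ and the unordered sample. For smooth losses $g_i(S)$ is the gradient. Define
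\begin{gather*}
\gamma=\E\ip{g_1(S)}{w(S^{(1)})-w(S)},\qquad R=\E\|w(S)-w(S^{(1)})\|^2,\\
G=\sum_{j\ne1}\E\|g_j(S)-g_j(S^{(1)})\|^2 .
\end{gather*}
Exchanging $S$ and $S^{(1)}$ shows that
\begin{equation}\label{eq:swap}
\E\ip{g_1(S)-g_1(S^{(1)})}{w(S^{(1)})-w(S)}=2\gamma .
\end{equation}
The expected generalization gap equals $\E[f(w(S^{(1)}),z_1)-f(w(S),z_1)]$. Hence
\begin{equation}\label{eq:gap}
\E\big[F(w(S))-F_S(w(S))\big]\le
\begin{cases}\sqrt R&\text{for every instance,}\\ \gamma+R/2&\text{for smooth instances.}\end{cases}
\end{equation}

For the regularized ERM $w(S)=w^\eps_S$, we choose the subgradients so that
\begin{equation}\label{eq:kkt}
\Big\langle\frac1m\sum_ig_i(S)+2\eps w(S),\ w-w(S)\Big\rangle\ge0\qquad\text{for all }w\in\W_d .
\end{equation}
This is the first-order optimality condition. In the non-smooth case we apply it after extending each loss to a convex $1$-Lipschitz function on $\R^d$. Both theorems follow from two bounds on $\gamma$.

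\begin{lemma}\label{lem:fourier}
Every rule as above satisfies $\gamma\le2/\sqrt m+G/8$.
\end{lemma}

\begin{lemma}\label{lem:dim}
The regularized ERM satisfies $\gamma=O\big(m^{-1/2}+m^{-3/4}\sqrt{d\log m}\big)$, with an absolute implied constant.
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:upper}.}
Add \eqref{eq:kkt} for $S$, evaluated at $w(S^{(1)})$, to \eqref{eq:kkt} for $S^{(1)}$, evaluated at $w(S)$. Taking expectations and using \eqref{eq:swap},
\[
2\eps mR+\sum_{j\ne1}\E\ip{g_j(S)-g_j(S^{(1)})}{w(S)-w(S^{(1)})}\le2\gamma .
\]
The sum is nonnegative by convexity, so $R\le\gamma/(\eps m)$. Also $\E F_S(w_S^\eps)\le F^\star+\eps$. Thus \eqref{eq:gap} and Lemma~\ref{lem:dim} give \eqref{eq:updim}.

In the smooth case the sum is at least $G$, by \eqref{eq:coco}. So $G\le2\gamma$, and Lemma~\ref{lem:fourier} yields $\gamma\le3/\sqrt m$. Now \eqref{eq:gap} gives \eqref{eq:upsmooth}. \qed

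\paragraph{Proof of Theorem \ref{thm:gd}.}
The lower bound follows from \eqref{eq:opt} and Theorem~\ref{thm:linear} with $\eps=1/(2\eta T)$.

For the upper bound, let $\gamma_t,R_t,G_t$ be the quantities of the rule $w_t(S)$. Put $\Delta_t=w_t(S)-w_t(S^{(1)})$, and let $y_j=g_j(S)-g_j(S^{(1)})$ at time $t$. Projection is non-expansive, so
\[
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac{2\eta}m\sum_j\ip{y_j}{\Delta_t}+\frac{2\eta^2}m\sum_{j\ne1}\|y_j\|^2+\frac{8\eta^2}{m^2}.
\]
Use \eqref{eq:coco} for $j\ne1$, \eqref{eq:swap} for $j=1$, and $\eta\le1/2$. Then apply Lemma~\ref{lem:fourier}:
\[
R_{t+1}\le R_t+\frac\eta m(4\gamma_t-G_t)+\frac{4\eta}{m^2}\le R_t-\frac{\eta G_t}{2m}+\frac{12\eta}{m^{3/2}} .
\]
Since $R_0=0$, we get $R_t\le12\eta t/m^{3/2}$ and $\sum_{t=0}^TG_t\le24(T+1)/\sqrt m\le48T/\sqrt m$. By Lemma~\ref{lem:fourier} again, $\frac1T\sum_{t=1}^T\gamma_t\le8/\sqrt m$. Finally, convexity and \eqref{eq:gap} give
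\[
\E F(w_S^{\rm GD})\le\frac1T\sum_{t=1}^T\E F_S(w_t)+\frac8{\sqrt m}+\frac{6\eta T}{m^{3/2}},
\]
and \eqref{eq:opt} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:fourier}}
Write the Efron--Stein decompositions \cite{ES} as $w(S)=\sum_{I\subseteq[m]}w^I$ and $g_1(S)=\sum_Ig^I$. Components with different indices are orthogonal in $L^2$, and averaging over $z_j$ removes exactly those with $j\in I$. Therefore $\gamma=-\sum_{I\ni1}\E\ip{g^I}{w^I}$, and
\[
\gamma^2\le\Big(\sum_{I\ni1}|I|\,\E\|g^I\|^2\Big)\Big(\sum_{I\ni1}\frac{\E\|w^I\|^2}{|I|}\Big).
\]
By symmetry, the second factor does not change if the index $1$ is replaced by any $i$. Averaging over $i$ shows that it equals $\frac1m\sum_{I\ne\emptyset}\E\|w^I\|^2\le1/m$. By symmetry again,
\[
G=\sum_{j\ne1}\E\|g_1(S)-g_1(S^{(j)})\|^2=2\sum_I|I\setminus\{1\}|\;\E\|g^I\|^2 .
\]
So the first factor is at most $1+G/2$. Hence $\gamma\le1/\sqrt m+\sqrt{G/(2m)}\le1/\sqrt m+1/m+G/8$. \qed

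\subsection{Proof of Lemma \ref{lem:dim}}
Let $\bar w=\E w(S)$ and $H=d\ln(3\sqrt m)$. For a function $\psi(w,z)$, write $P\psi(w)=\E_z\psi(w,z)$ and $P_S\psi(w)=\frac1m\sum_i\psi(w,z_i)$. We write $I(\cdot\,;\cdot)$ for mutual information. The dimension enters only through the first of the following two claims.

\begin{claim}\label{cl:couple}
For every integer $n\ge1$ there is a coupling of two samples $S,S'\sim D^m$ with $I(S;S')\le H/n^2$ and
\[
\Big\|\E[w(S')\mid S]-\bar w-\frac{w(S)-\bar w}n\Big\|\le\frac2{\sqrt m}.
\]
\end{claim}
\begin{proof}
Take independent samples $S_1,\dots,S_n$. Fix a $\frac1{\sqrt m}$-net of $\W_d$ of size at most $e^H$, and let $Y$ be the net point nearest to $M=\frac1n\sum_jw(S_j)$. Given $Y$, draw an independent copy $(S'_1,\dots,S'_n)$ from the conditional law of $(S_1,\dots,S_n)$. Set $S=S_1$ and $S'=S'_1$.

The conditional law is exchangeable, so $\E[w(S')\mid S_1,\dots,S_n]=\E[M\mid Y]$. This point is within $2/\sqrt m$ of $M$. Since $\E[M\mid S]=\bar w+(w(S)-\bar w)/n$, the norm bound follows.

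For independent $X_1,\dots,X_n$ and any $U$, we have $\sum_jI(X_j;U)\le I(X_1,\dots,X_n;U)$. Both $(S_j)_j$ and $(S'_j)_j$ are independent sequences. Applying the inequality to each, with exchangeability and data processing,
\[
n\,I(S_1;S'_1)\le I(S_1;S'_1,\dots,S'_n)\le I(S_1;Y)\le\tfrac1nI(S_1,\dots,S_n;Y)\le H/n.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:local}
For each $S$, let $\psi_S:\W_d\times\Z\to[0,4]$ be such that every $\psi_S(\cdot,z)$ is the positive part of a $2$-Lipschitz affine function. Then every coupling of $S,S'\sim D^m$ satisfies
\[
\E\sup_{w\in\W_d}\big[P\psi_S(w)-2P_{S'}\psi_S(w)\big]=O\Big(\frac1{\sqrt m}+\frac{I(S;S')}m\Big).
\]
\end{claim}
\begin{proof}
We use Talagrand's inequality in the following form \cite[Theorem 2.1]{BBM}. Let $\mathcal F$ be a class of functions with values in $[0,4]$ and variance at most $v$. Let $\mathcal R=\E\sup_{\phi\in\mathcal F}\frac1m\sum_i\sigma_i\phi(z_i)$, where the $\sigma_i$ are independent random signs. Then, with probability at least $1-e^{-x}$ over $S'\sim D^m$,
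\[
\sup_{\phi\in\mathcal F}(P\phi-P_{S'}\phi)\le4\mathcal R+\sqrt{\frac{2vx}m}+\frac{16x}{3m}.
\]
Fix $S$ and $x>0$, and let $\theta=C(1/\sqrt m+x/m)$. Apply the inequality to the functions $\min\{1,\theta/P\psi_S(w)\}\,\psi_S(w,\cdot)$, for $w\in\W_d$. Their variance is at most $4\theta$. The scaling factors lie in $[0,1]$, so by the contraction principle
\[
\mathcal R\le\E\Big|\frac1m\sum_i\sigma_i\psi_S(0,z_i')\Big|+\E\sup_w\frac1m\sum_i\sigma_i\big(\psi_S(w,z_i')-\psi_S(0,z_i')\big)\le\frac6{\sqrt m}.
\]
For a large absolute constant $C$, the deviation bound is at most $\theta/2$. On that event, every $w$ has either $P\psi_S(w)\le\theta$ or $P\psi_S(w)\le2P_{S'}\psi_S(w)$.

Let $U$ be the supremum in the claim and $X=m(U/C-1/\sqrt m)$. We have shown that for \emph{independent} $S,S'$ one has $\Pr(X>x)\le e^{-x}$ for all $x>0$, and hence $\E e^{X/2}\le2$. The Donsker--Varadhan inequality then gives $\E X/2\le I(S;S')+\ln2$ under the coupling.
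\end{proof}

We now prove the lemma. Let $S^z$ be $S$ with $z_1$ replaced by $z$, and define
\[
\varphi_S(w,z)=f(w(S^z),z)+\ip{g_1(S^z)}{w-w(S^z)},\qquad\bar\varphi(w,z)=\E_S\,\varphi_S(w,z).
\]
Both are affine and $1$-Lipschitz in $w$, and on $\W_d$ both lie between $f-4$ and $f$. Let $r=\E F_S(w(S))$. Exchanging $S$ and $S^{(1)}$ gives
\begin{equation}\label{eq:gamma}
\E\,P\varphi_S(w(S))=r+\gamma .
\end{equation}

\paragraph{The average tangent is nearly exact on the sample.}
By symmetry and \eqref{eq:kkt},
\[
P\bar\varphi(\bar w)=r+\E\Big\langle\frac1m\sum_ig_i(S),\bar w-w(S)\Big\rangle\ge r+2\eps\big(\E\|w(S)\|^2-\|\bar w\|^2\big)\ge r .
\]
The slope of $\bar\varphi(\cdot,z)$ has norm at most $1$, so its empirical average is within $1/\sqrt m$ of its mean in expectation. Therefore $\E P_S\bar\varphi(w(S))\ge P\bar\varphi(\bar w)-1/\sqrt m$, and
\[
0\le\E P_S(f-\bar\varphi)(w(S))\le r-P\bar\varphi(\bar w)+1/\sqrt m .
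\]
The last two displays imply
\begin{equation}\label{eq:slack}
P\bar\varphi(\bar w)-r\le\frac1{\sqrt m},\qquad\E P_S(f-\bar\varphi)(w(S))\le\frac1{\sqrt m}.
\end{equation}

\paragraph{Passing to the coupled sample.}
Take the coupling of Claim~\ref{cl:couple} and put $\psi_S=\max\{\varphi_S-\bar\varphi,0\}$. Then $\psi_S\le f-\bar\varphi\le4$. By \eqref{eq:slack} applied to $S'$, we have $\E P_{S'}\psi_S(w(S'))\le1/\sqrt m$. Claim~\ref{cl:local} now gives
\[
\E P\psi_S(w(S'))=O\Big(\frac1{\sqrt m}+\frac H{n^2m}\Big).
\]
The function $P\varphi_S$ is affine and $1$-Lipschitz, and $\E P\varphi_S(\bar w)=P\bar\varphi(\bar w)=\E P\bar\varphi(w(S'))$. By \eqref{eq:gamma}, \eqref{eq:slack} and Claim~\ref{cl:couple},
\begin{align*}
\gamma-\frac1{\sqrt m}&\le\E\big[P\varphi_S(w(S))-P\varphi_S(\bar w)\big]
\le n\,\E\big[P\varphi_S(w(S'))-P\varphi_S(\bar w)\big]+\frac{2n}{\sqrt m}\\
&\le n\,\E P\psi_S(w(S'))+\frac{2n}{\sqrt m}=O\Big(\frac n{\sqrt m}+\frac H{nm}\Big).
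\end{align*}
Choosing $n=\lceil\sqrt H\,m^{-1/4}\rceil$ proves the lemma. \qed

\end{document}
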